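# Layer-wise Pruning with Random Weights: N:M Sparsity Is Harder to Approximate than Unstructured Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

One-shot pruners for large language models minimize a layer-wise reconstruction error, and their approximation guarantees require well-conditioned activations. We ask whether this requirement disappears when the weights are typical rather than adversarial. In our model the weights are independent random variables, the activation Gram matrix is arbitrary with condition number at most $\kappa$, and the pruner may keep an extra fraction $\varepsilon$ of the weights. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we determine the best polynomial-time approximation ratio for small $\varepsilon$ and large $\kappa$. For every N:M pattern, including 2:4, it is $\kappa^{1-\Theta(\varepsilon)\pm o(1)}$. In particular, at exact 2:4 sparsity no efficient pruner improves the exponent of magnitude pruning, even on Gaussian weights. For unstructured sparsity the ratio is $\exp(\Theta(\min\{1/\varepsilon,\log\kappa\}))$, so any fixed positive slack removes the dependence on $\kappa$. For block sparsity it is $\Theta(\kappa)$.

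## 1. Introduction

Large language models are usually pruned one layer at a time, by choosing sparse weights that reproduce the dense output on calibration data (Frantar & Alistarh, 2023; Sun et al., 2023). GPU acceleration usually requires N:M sparsity, in which each block of $M$ consecutive weights has at most $N$ nonzeros (Mishra et al., 2021).

Wen, Zuo & Pan (2025) sought an efficient pruner whose risk is within a constant factor of the best sparse risk. They proved such a bound for iterative hard thresholding and its accelerated form mAIHT, under a restricted isometry assumption. They left N:M and block sparsity open. Their assumption is strong: once the layer's sparsity budget exceeds its input dimension, it forces the activation Gram matrix to have condition number below 3. Other guarantees multiply the number of kept weights by a power of the restricted condition number (Jain et al., 2014; Axiotis & Sviridenko, 2022), which leaves little room at 50% sparsity.

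Sparse regression is hard to approximate in the worst case (Natarajan, 1995; Foster et al., 2015). Lin, Mirrokni & Woodruff (2026) showed, under a small-set expansion hypothesis, that a nearly linear loss in sparsity with the condition number is necessary. These reductions choose the design and the response together. In pruning, the response is generated by a known dense weight vector, so one might hope that hardness needs carefully tuned weights.

We test this hope by drawing the weights independently of the activations. We also let the pruner keep $\varepsilon d$ weights beyond its pattern, where $d$ is the input dimension. Table 1 gives the answer.

*Table 1. Best polynomial-time ratio on random weights, for small $\varepsilon$ and large $\kappa$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

| Pattern | Exact pattern | Slack $\varepsilon>0$ |
|---|---|---|
| Unstructured | $\kappa^{\Theta(1)}$ | $\exp(\Theta(\min\{1/\varepsilon,\log\kappa\}))$ |
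| N:M | $\kappa^{1-o(1)}$ | $\kappa^{1-\Theta(\varepsilon)\pm o(1)}$ |
| Block | $\Theta(\kappa)$ | $\Theta(\kappa)$ |

The paper makes three contributions.

1. We prove that N:M pruning of random weights is hard to approximate within $\kappa^{1-O(\varepsilon)-o(1)}$. This limits every extension of the guarantee of Wen et al. to N:M sparsity.
2. We give an N:M pruner with ratio $e^{O(1/\varepsilon)}\kappa^{1-\varepsilon/8}$, which matches this bound up to the constant multiplying $\varepsilon$.
3. We prove that unstructured pruning has a ratio free of $\kappa$, and that its exponential dependence on $1/\varepsilon$ is unavoidable. We also settle block sparsity.

When the mask must be chosen before the weights are seen, the unstructured problem becomes column subset selection (Guruswami & Sinop, 2012; Shitov, 2021). The N:M problem then resembles A-optimal design under partition constraints, which is hard to approximate (Bansal & Xu, 2026). Hardness of those problems does not imply our results, because a mask adapted to the weights can have exponentially smaller error. Our N:M reduction is inspired by encodings of satisfiability in matrix products (Blondel & Tsitsiklis, 1997). The unstructured reduction uses random subset sums (Lueker, 1998), which Pensia et al. (2020) applied to lottery tickets. Our algorithm draws on random determinant estimators (Barvinok, 1999) and determinant maximization under partition constraints (Nikolov & Singh, 2016).

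**Notations.** Eigenvalues $\lambda_j$ and singular values $s_j$ are in decreasing order, and are zero when $j$ exceeds the dimension. We write $\|\cdot\|$ for the Euclidean and operator norms. The columns of $X$ indexed by $T$ form $X_T$, and $G_{TT}$ is a principal submatrix of $G$. Positive constants $c,C$ may change between lines. They depend only on the weight law and the pattern parameters, never on $d$, $\kappa$ or $\varepsilon$.

## 2. Method and Algorithm

### 2.1. Model formulation

Let $X$ be a rational calibration matrix with $d$ columns, and put $H=X^{\mathrm T}X$. Let $w\in\mathbb R^d$ be the dense weights of one output neuron. Pruning a set $T\subseteq[d]$ and refitting the other weights gives the error

$$e_T(w)=\min_{v:\,v_T=0}\|Xw-Xv\|^2=\min_{\delta:\,\delta_T=w_T}\delta^{\mathrm T}H\delta .$$

A *pattern* is a family $\mathcal T$ of pruned sets. We study three, with $\rho\in(0,1)$ a fixed rational number.

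- **Unstructured:** keep $\lfloor\rho d\rfloor$ coordinates.
- **N:M:** keep $N$ coordinates in each consecutive block of $M$, where $1\le N<M$.
- **Block:** split the coordinates into consecutive groups of fixed size $g\ge3$, and keep $\lfloor\rho d/g\rfloor$ groups.

Define

$$\mathrm{OPT}(w)=\min_{T\in\mathcal T}e_T(w),\qquad \mathcal T_\varepsilon=\{T\setminus F:\ T\in\mathcal T,\ |F|\le\varepsilon d\}.$$

**Assumption 2.1.** The entries of $w$ are i.i.d. and independent of $X$, with mean 0 and variance 1. For a constant $\phi$, they satisfy $\mathbb E|w_i|^3\le\phi$, and their density is at most $\phi$ everywhere and at least $1/\phi$ on $[-1,1]$. Their law can be sampled to any precision in polynomial time.

The Gaussian, Laplace and uniform laws of unit variance all qualify.

**Definition 2.2.** A *pruner with slack $\varepsilon$* is a randomized polynomial-time algorithm that reads $X$ and digits of $w$, and outputs $T\in\mathcal T_\varepsilon$. It has *ratio $R$* at $\kappa$ if

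$$\mathbb E\,e_T(w)\le R\;\mathbb E\,\mathrm{OPT}(w)$$

in every dimension, whenever $H$ has condition number at most $\kappa$. The ratio $R$ is *hard* if such a pruner would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

Both the pruner and the benchmark may adapt their masks to $w$. Refitting only lowers the error, so hardness also applies to methods that output their own weights.

*Remark 2.3.* A layer with a separate constraint for each output neuron consists of independent copies of this problem. A single budget for all $d_2$ neurons, as in Wen et al., is the unstructured problem for $I_{d_2}\otimes X$.

### 2.2. Magnitude pruning and column selection

Magnitude pruning chooses $T\in\mathcal T$ to minimize $\|w_T\|$. It has ratio $\kappa$ for every pattern, since

$$\lambda_d(H)\|w_T\|^2\le e_T(w)\le\lambda_1(H)\|w_T\|^2 .$$

We spend the slack using the following result.

**Theorem 2.4** (Guruswami & Sinop, 2012). *Let $Y$ have at least $r$ columns, and let $1\le i\le r$. In deterministic polynomial time one can select $r$ columns such that the orthogonal projection $P$ onto their span satisfies*

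$$\|(I-P)Y\|_F^2\le\frac{r+1}{r+1-i}\sum_{j>i}\lambda_j(Y^{\mathrm T}Y).$$

Our unstructured pruner keeps $\lfloor\rho d\rfloor+\lfloor\varepsilon d\rfloor$ columns of $X$ selected in this way.

### 2.3. Volume pruner for N:M sparsity

Column selection ignores the quota in each block. For N:M sparsity we first find a feasible mask of large volume, and then repair it. Put $p=M-N$, and let $m=pd/M$ be the number of pruned weights. For a $p$-subset $I\subseteq[M]$, the *selector* of $I$ is the $p\times M$ matrix formed by the corresponding rows of the identity.

> **Algorithm 1** Volume pruner
>
> **Input:** $X$ with $H\succ0$, the pattern N:M, and $\varepsilon>0$.
>
> 1. Set $G=H^{-1}$ and $r=\lfloor\varepsilon d\rfloor$.
> 2. Draw a block diagonal $\Gamma\in\mathbb R^{m\times d}$ whose $p\times M$ blocks have independent entries uniform on $[-1,1]$.
> 3. Replace each block in turn by the selector that maximizes $\det(\Gamma G\Gamma^{\mathrm T})$. The final selectors define a pruned set $\widehat T$.
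> 4. Project $X_{\widehat T}$ orthogonally to the span of the kept columns. Select a set $F$ of $r$ projected columns by Theorem 2.4, with $i=2\lfloor r/4\rfloor-1$.
>
> **Output:** $\widehat T\setminus F$.

If $r\ge m$, we keep every weight. If $r<8$, then $d<8/\varepsilon$ is bounded and we search exhaustively.

## 3. Theoretical Analysis

Assumption 2.1 holds throughout. In the hardness statements, $\kappa$ and $\varepsilon$ are constants and the dimension grows.

### 3.1. N:M sparsity

**Theorem 3.1** (N:M sparsity). *Fix $1\le N<M$. There are constants $C,\varepsilon_0>0$ such that, for every $\kappa\ge2$:*

1. *For $0<\varepsilon\le1$, Algorithm 1 has ratio $e^{C/\varepsilon}\kappa^{1-\varepsilon/8}$.*
2. *For $0\le\varepsilon\le\varepsilon_0$, the ratio $\kappa^{1-C\varepsilon}e^{-C\sqrt{\log\kappa}}$ is hard.*

Use magnitude pruning when $\varepsilon\le1/\sqrt{\log\kappa}$, and Algorithm 1 otherwise. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best ratio $R^*$ then satisfies

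$$\kappa^{1-C\varepsilon}e^{-C\sqrt{\log\kappa}}\ \le\ R^*\ \le\ \kappa^{1-\varepsilon/8}e^{C\sqrt{\log\kappa}}$$

uniformly for $0\le\varepsilon\le\varepsilon_0$. The first iterate of N:M hard thresholding is magnitude pruning. At exact sparsity, polynomially many further iterations therefore cannot improve the exponent in its guarantee.

The reduction turns each block into a switch in a layered linear network, and the error measures how much the network amplifies the weights. A satisfying assignment of a formula stops the signal in every layer. If the formula is far from satisfiable, every setting of the switches amplifies a large subspace through all layers. This subspace is too large to repair with the slack, or to avoid by adapting the mask to $w$.

### 3.2. Unstructured and block sparsity

**Theorem 3.2** (Unstructured sparsity). *Fix $\rho$. There are constants $c,C,\varepsilon_0,\kappa_0>0$ such that:*

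1. *For $0<\varepsilon\le1$, the pruner of Section 2.2 has ratio $e^{C/\varepsilon}$ for every $X$, including those with singular $H$.*
2. *For $0\le\varepsilon\le\varepsilon_0$ and $\kappa\ge\kappa_0$, the ratio $\min\{e^{c/\varepsilon},\kappa^c\}$ is hard, where $e^{c/0}=\infty$.*

Part 1 follows quickly from Theorem 2.4 and a small-ball estimate. Its exponential factor comes from a union bound over masks. Part 2 shows that no efficient algorithm avoids this factor. In the reduction, keeping one weight makes exponentially many other masks usable, and deciding which weights to keep encodes vertex cover.

**Theorem 3.3** (Block sparsity). *Fix $\rho$ and $g\ge3$. There are constants $c,\varepsilon_0>0$ such that the ratio $c\kappa$ is hard for all $\kappa\ge3$ and $0\le\varepsilon\le\varepsilon_0$.*

### 3.3. Consequences

The N:M barrier comes from the fixed assignment of channels to blocks. Channel permutation, used in practice by Pool & Yu (2021), removes it.

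**Corollary 3.4.** *Let $0<\eta\le1$. N:M pruning admits ratio $e^{C/\eta}$ for every $X$ in either of these settings:*

1. *The slack is $\eta$ and the input channels may be permuted.*
2. *The slack is $N(M-N)/M^2+\eta$.*

*Proof.* Run the unstructured pruner with $\rho=N/M$ and slack $\eta$. Its benchmark includes every N:M mask under every permutation. For part 1, place $N$ kept coordinates in each block. The mask does not depend on $w$, so one permutation serves the whole layer. For part 2, a block with $k\le M$ kept coordinates exceeds its quota by at most $(1-N/M)k$. Sum over the blocks. □

*Remark 3.5.* Suppose the population second-moment matrix $\Sigma$ satisfies $\Sigma/2\preceq H\preceq2\Sigma$. Then the upper bounds hold for the population risk with an extra factor 4. The lower bounds apply even when $\Sigma=H$ is known exactly.

## 4. Conclusion

Random weights do not remove the conditioning barrier from layer-wise pruning. A small slack removes it for unstructured sparsity, lowers its exponent only proportionally for N:M sparsity, and leaves its order unchanged for block sparsity.

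The constants in our exponents do not match, and the exact slack at which N:M pruning becomes free of $\kappa$ remains open. Our hard activation matrices are artificial, and we make no empirical claim about trained networks. The results show that a substantially better N:M guarantee needs more than a condition number and independent random weights.

## References

Alimonti, P. and Kann, V. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 2000.

Axiotis, K. and Sviridenko, M. Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. *ICML*, 2022.

Bansal, N. and Xu, Y. Hardness of A/E-design under partition constraints. Preprint, 2026. Cited from memory and not used in the proofs.

Barvinok, A. Polynomial time algorithms to approximate permanents and mixed discriminants within a simply exponential factor. *Random Structures & Algorithms*, 1999.

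Blondel, V. D. and Tsitsiklis, J. N. When is a pair of matrices mortal? *Information Processing Letters*, 1997.

Chlebík, M. and Chlebíková, J. Complexity of approximating bounded variants of optimization problems. *Theoretical Computer Science*, 2006.

Feige, U. A threshold of ln n for approximating set cover. *Journal of the ACM*, 1998.

Foster, D., Karloff, H., and Thaler, J. Variable selection is hard. *COLT*, 2015.

Frantar, E. and Alistarh, D. SparseGPT: Massive language models can be accurately pruned in one-shot. *ICML*, 2023.

Guruswami, V. and Sinop, A. K. Optimal column-based low-rank matrix reconstruction. *SODA*, 2012.

Jain, P., Tewari, A., and Kar, P. On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*, 2014.

Lin, H., Mirrokni, V., and Woodruff, D. P. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

Lueker, G. S. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures & Algorithms*, 1998.

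Mishra, A., et al. Accelerating sparse deep neural networks. arXiv:2104.08378, 2021.

Natarajan, B. K. Sparse approximate solutions to linear systems. *SIAM Journal on Computing*, 1995.

Nikolov, A. and Singh, M. Maximizing determinants under partition constraints. *STOC*, 2016.

Pensia, A., et al. Optimal lottery tickets via SubsetSum: Logarithmic over-parameterization is sufficient. *NeurIPS*, 2020.

Pool, J. and Yu, C. Channel permutations for N:M sparsity. *NeurIPS*, 2021.

Rudelson, M. and Vershynin, R. Small ball probabilities for linear images of high-dimensional distributions. *IMRN*, 2015.

Shitov, Y. Column subset selection is NP-complete. *Linear Algebra and its Applications*, 2021.

Sun, M., Liu, Z., Bair, A., and Kolter, J. Z. A simple and effective pruning approach for large language models. arXiv:2306.11695, 2023.

Wen, C., Zuo, Y., and Pan, W. An efficient pruner for large language model with theoretical guarantee. *ICML*, 2025.

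## A. Properties of the Pruning Error

### A.1. Schur complements

Let $P$ project onto the span of the columns of $X$ outside $T$, and put $S_T=X_T^{\mathrm T}(I-P)X_T$. Least squares and block inversion give

$$e_T(w)=w_T^{\mathrm T}S_Tw_T,\qquad \mathbb E\,e_T(w)=\operatorname{tr}S_T,\qquad S_T=(G_{TT})^{-1}\ \text{ if } G=H^{-1}\text{ exists}. \tag{1}$$

The middle identity requires $T$ to be independent of $w$.

### A.2. A lower bound for all masks at once

**Theorem A.1** (Rudelson & Vershynin, 2015). *Let $w$ have independent coordinates with densities at most $\phi$. Its orthogonal projection onto any $j$-dimensional subspace has density at most $(C\phi)^j$, where $C$ is absolute.*

**Lemma A.2.** *Fix $H$ and $1\le j\le d$. With probability at least $0.98$, every $T\subseteq[d]$ satisfies*

$$e_T(w)\ge e^{-Cd/j}\,d\,\lambda_j(S_T).$$

*Consequently, after increasing $C$,*

$$\mathbb E\,\mathrm{OPT}(w)\ge e^{-Cd/j}\,d\,\min_{T\in\mathcal T}\lambda_j(S_T). \tag{2}$$

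*Proof.* The claim is trivial for $|T|<j$. Otherwise $e_T(w)\ge\lambda_j(S_T)\|Q_Tw\|^2$, where $Q_T$ projects onto $j$ leading eigenvectors of $S_T$. The ball of radius $t\sqrt j$ in $\mathbb R^j$ has volume at most $(5t)^j$. Hence Theorem A.1 gives

$$\mathbb P(\|Q_Tw\|^2\le t^2j)\le(C_1t)^j$$

for a constant $C_1$. Take $t=100^{-d/j}/C_1$ and a union bound over the $2^d$ sets. Finally, use $j\ge de^{-d/j}$. □

## B. Proof of the Upper Bounds

### B.1. Technical lemma

**Lemma B.1.** *In Algorithm 1, let $Z=\det S_{\widehat T}/\min_{T\in\mathcal T}\det S_T$. If $m\ge4$, then $\mathbb EZ^{1/m}\le16M^2$.*

*Proof.* Put $V(\Gamma)=\det(\Gamma G\Gamma^{\mathrm T})^{1/2}$. This is the norm of the exterior product of the rows of $\Gamma G^{1/2}$. If $\Gamma$ selects $T$, then $V(\Gamma)^2=1/\det S_T$ by (1).

Fix all blocks except one, denoted $\Gamma'$. The exterior product expands as

$$\sum_{|I|=p}\det(\Gamma'_I)\,\omega_I, \tag{3}$$

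where $\omega_I$ is its value when $\Gamma'$ is the selector of $I$. The entries lie in $[-1,1]$, so $\sum_I|\det\Gamma'_I|\le\binom Mp p!\le M^p$. Each replacement in step 3 thus loses at most a factor $M^p$ in $V$. Over all blocks,

$$V_{\rm end}\ge M^{-m}V_{\rm start}.$$

To bound $V_{\rm start}$, begin with selectors attaining the maximum volume $V^*$, and replace them one at a time by the random blocks. Suppose the selector of $I^*$ is being replaced. Projecting (3) onto $\omega_{I^*}$ shows that $V$ is multiplied by at least $|\pi|$, where

$$\pi=\sum_Ic_I\det\Gamma'_I,\qquad c_{I^*}=1 .$$

The coefficients depend only on the other blocks. The polynomial $\pi$ is affine in each entry and homogeneous of degree $p$. The diagonal monomial of $\Gamma'_{I^*}$ has coefficient 1.

For $U$ uniform on $[-1,1]$, we have $\mathbb E|aU+b|^{-1/2}\le2|a|^{-1/2}$. Applying this successively to the $p$ variables of that monomial gives $\mathbb E|\pi|^{-1/2}\le2^p$, conditionally on the other blocks. Therefore $\mathbb E(V^*/V_{\rm start})^{1/2}\le2^m$.

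Since $Z=(V^*/V_{\rm end})^2$, we obtain $\mathbb EZ^{1/4}\le(2\sqrt M)^m$. Jensen's inequality completes the proof. □

Finite precision affects only the constant. With probability at least $1-1/\kappa$, we have $V_{\rm start}\ge4^{-m}\kappa^{-2}V^*$. On this event, truncating $\Gamma$ to polynomially many bits loses at most a factor 2 in $V_{\rm start}$. On the complement, $Z^{1/m}\le\kappa$ suffices.

### B.2. Proof of Theorem 3.1(1)

We may assume $8\le r<m$. Rescale so that $I\preceq H\preceq\kappa I$. By (1), every $S_T$ has its eigenvalues in $[1,\kappa]$.

Let $j=\lfloor r/4\rfloor\ge\varepsilon d/8$ and $\mu=\min_{T\in\mathcal T}\lambda_j(S_T)$. A set attaining $\mu$ has $\det S_T\le\kappa^j\mu^m$. Writing $\lambda=\lambda_{2j}(S_{\widehat T})$, we get

$$\lambda^{2j}\le\det S_{\widehat T}\le Z\kappa^j\mu^m .$$

Multiply by $\lambda^{m-2j}\le\kappa^{m-2j}$ and take $m$-th roots:

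$$\lambda\le Z^{1/m}\mu\,\kappa^{1-j/m}\le Z^{1/m}\mu\,\kappa^{1-\varepsilon/8}.$$

The projected matrix in step 4 has Gram matrix $S_{\widehat T}$. Theorem 2.4 therefore gives

$$\operatorname{tr}S_{\widehat T\setminus F}\le\frac{r+1}{r+2-2j}\,d\lambda\le2d\lambda .$$

The output is independent of $w$. By (1) and Lemma B.1, its expected error is at most $Cd\mu\kappa^{1-\varepsilon/8}$. By (2), $\mathbb E\,\mathrm{OPT}\ge e^{-C/\varepsilon}d\mu$. □

### B.3. Proof of Theorem 3.2(1)

Put $k=\lfloor\rho d\rfloor$, $r=\lfloor\varepsilon d\rfloor$ and $j=\lceil(r+1)/2\rceil$. We may assume $k\ge1$ and $k+r<d$, as the other cases are trivial. Both $j$ and $r+2-j$ are at least $\varepsilon d/2$.

Theorem 2.4, with $k+r$ columns and $i=k+j-1$, bounds the expected error by $(2/\varepsilon)d\lambda_{k+j}(H)$. For $T\in\mathcal T$, the matrix $H$ differs from $S_T$, padded with zeros, by a matrix of rank at most $k$. Hence $\lambda_j(S_T)\ge\lambda_{k+j}(H)$. Now apply (2). □

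## C. Proof of the Lower Bounds

### C.1. Technical lemmas

We use two standard consequences of the PCP theorem.

**Theorem C.1.** *For some constant $\gamma>0$, both of these promise problems are NP-hard.*

1. (Feige, 1998) *The input is a 3-CNF formula with $n$ variables, three distinct variables per clause, and five occurrences of each variable. YES: it is satisfiable. NO: every assignment violates at least a fraction $\gamma$ of its $5n/3$ clauses.*
2. (Alimonti & Kann, 2000; Chlebík & Chlebíková, 2006) *The input is a cubic graph on $n$ vertices and an integer $t\le n$. YES: it has a vertex cover of size $t$. NO: every vertex cover has size greater than $t+\gamma n$.*

We may take $n$ larger than any fixed constant.

**Lemma C.2.** *Suppose a randomized polynomial-time reduction from an NP-hard promise problem produces a rational $H$ and rational numbers $\alpha,\beta>0$. Suppose that, with probability at least $0.99$, $H$ is positive definite with condition number at most $\kappa$, and:*

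- *on YES instances, $\mathbb E_w\mathrm{OPT}(w)\le\alpha$;*
- *on NO instances, $\mathbb P_w\big(\min_{T\in\mathcal T_\varepsilon}e_T(w)\ge\beta\big)\ge0.9$.*

*Then the ratio $\beta/(20\alpha)$ is hard.*

*Proof.* A rational $X$ with $X^{\mathrm T}X=H$ is computable in polynomial time. Take an $LDL^{\mathrm T}$ factorization, and write each pivot $a/b=ab/b^2$ as a sum of rational squares using the binary expansion of $ab$.

Sample $w$ and run the pruner. On YES instances, Markov's inequality gives error at most $\beta/2$ with probability at least $0.89$. On NO instances, the error is at least $\beta$ with probability at least $0.89$. Evaluating (1) to accuracy $\beta/8$ distinguishes the cases. □

The next lemma is a version of the result of Lueker (1998), and we use his volume-growth argument.

**Lemma C.3.** *Let $\ell\ge1$ be an integer, $\theta=2^{-\ell}$ and $L=\lceil12\phi\ell\rceil$. For independent weights $w_0,\dots,w_L$,*

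$$\mathbb E\min_{I\subseteq[L]}\Big(\theta w_0-\sum_{i\in I}w_i\Big)^2\le4\phi\theta^3 .$$

*Proof.* Put $J=[-1/2,1/2]$, $A_0=[-\theta^2,\theta^2]$ and

$$A_i=A_{i-1}\cup\big((A_{i-1}+w_i)\cap J\big).$$

Every point of $A_i$ is within $\theta^2$ of a subset sum.

Suppose $A_{i-1}$ has measure $a$, and let $\Delta\le a$ be the next increment. The lower bound on the density gives $\mathbb E\Delta\ge a(1-a)/\phi$. The potential $\Psi=1/a-1$ decreases by $\Delta/(a(a+\Delta))\ge\Delta/(2a^2)$. Its expected decrease is thus at least $\Psi/(2\phi)$. As $1-a\le\Psi$,

$$\mathbb E|J\setminus A_L|\le e^{-L/(2\phi)}\theta^{-2}\le\theta^4 .$$

The target $y=\theta w_0$ has density at most $\phi/\theta$, so $\mathbb P(y\in J\setminus A_L)\le\phi\theta^3$. Use the empty subset when $y\notin A_L$. The expected squared error is at most

$$\theta^4+\phi\theta^3/4+\mathbb E[y^2;\,|y|>1/2].$$

The last term is at most $2\mathbb E|y|^3\le2\phi\theta^3$. □

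### C.2. Proof of Theorem 3.1(2)

Fix an integer $\ell\ge1$ and put $\Lambda=\lfloor\kappa^{1/(2\ell+2)}\rfloor$. Start from a formula as in Theorem C.1(1), and set $q=\lceil\gamma n/3\rceil$.

**Step 1: a network of switches.** A *switch* is a real variable with two *options*, each a linear form in earlier variables. The two options may coincide. Layer 0 has a switch $o^0_Q$ for each clause $Q$, with both options zero.

For $i=1,\dots,\ell$, draw an independent $n\times(5n/3)$ matrix $E_i$ with i.i.d. $\mathcal N(0,1/n)$ entries. Layer $i$ has the following switches, for each Boolean variable $x$ and each clause $Q=l_1\vee l_2\vee l_3$.

| Switch | First option | Second option |
|---|---|---|
| $u^i_x$ | $\Lambda(E_io^{i-1})_x$ | the same |
| $z^i_x$ | $0$ | $u^i_x$ |
| $y^i_Q$ | $f^i(l_1)$ | $f^i(l_2)$ |
| $o^i_Q$ | $y^i_Q$ | $f^i(l_3)$ |

Here $f^i(x)=z^i_x$ and $f^i(\neg x)=u^i_x-z^i_x$. There are at most $7n\ell$ switches.

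A *setting* $\sigma$ chooses one option of each switch. The chosen forms are the rows of a strictly lower triangular matrix $A_\sigma+\Lambda E$. The matrix $E$ collects the blocks $E_i$, and $A_\sigma$ acts within layers. Put

$$B_\sigma=I-A_\sigma-\Lambda E,\qquad D_\sigma=(I-A_\sigma)^{-1}.$$

The nonzero entries of $A_\sigma$ are $\pm1$, with at most two per row and six per column. Also $A_\sigma^4=0$. Hence $\|A_\sigma\|,\|D_\sigma\|\le C$, and

$$B_\sigma^{-1}=\sum_{k=0}^{\ell}(\Lambda D_\sigma E)^kD_\sigma . \tag{4}$$

In layer $i$, call $x$ true if $z^i_x$ takes the option $0$. When every $z^i_x$ equals its chosen form, $f^i(l)$ is zero for a true literal $l$, and equals $u^i_x$ for a false literal on $x$. The switches $y^i_Q$ and $o^i_Q$ select one literal of $Q$.

Let $P_i$ be the block of $D_\sigma$ from $u^i$ to $o^i$. Its row $Q$ is zero if the selected literal is true. Otherwise it is the standard basis vector of that literal's variable. In particular, $\|P_i\|\le\sqrt5$.

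With probability tending to one, $\|E_i\|\le2.5$ for all $i$, by the standard bound on Gaussian matrices and $1+\sqrt{5/3}<2.5$.

**Step 2: satisfiable formulas.** In every layer, use a satisfying assignment and select a true literal of each clause. Then every $P_i$ vanishes, so $ED_\sigma E=0$. Only the terms $k=0,1$ remain in (4), and

$$\|B_\sigma^{-1}\|\le C\Lambda . \tag{5}$$

**Step 3: NO formulas.** We show that, for a constant $c_1>0$ and with probability tending to one,

$$s_{\lceil q/2\rceil}(B_\sigma^{-1})\ge(c_1\Lambda)^\ell\quad\text{for every setting }\sigma. \tag{6}$$

By (4), the block of $B_\sigma^{-1}$ from $o^0$ to $o^\ell$ is $\Lambda^\ell\Pi$, where $\Pi=P_\ell E_\ell\cdots P_1E_1$. Passing to a submatrix cannot increase singular values, so it suffices to bound those of $\Pi$.

Fix $\sigma$. Each layer violates at least $5\gamma n/3$ clauses, and each variable occurs in five clauses. Thus each $P_i$ has $q$ rows that are distinct standard basis vectors.

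Follow a fixed orthonormal $q$-frame through the product. Let $U$ be an orthonormal basis for its image before layer $i$. That layer multiplies the $q$-dimensional volume by at least the absolute determinant of these $q$ rows of $P_iE_iU$. Conditionally on earlier layers, the rows form a $q\times q$ matrix $W$ with i.i.d. $\mathcal N(0,1/n)$ entries.

By Gram–Schmidt, $|\det W|$ is a product of independent variables $\chi_k/\sqrt n$, for $k\le q$. Since $\mathbb E\chi_k^{-1/2}\le Ck^{-1/4}$ and $n^q/q!\le e^n$,

$$\mathbb E|\det W|^{-1/2}\le C^q(n^q/q!)^{1/4}\le C_2^n$$

for a constant $C_2$. The final volume is at most $s_1(\Pi)\cdots s_q(\Pi)$. Markov's inequality therefore gives

$$\mathbb P\big(s_1(\Pi)\cdots s_q(\Pi)\le c_0^{n\ell}\big)\le(C_2\sqrt{c_0})^{n\ell}.$$

Choose $c_0<1$ with $C_2\sqrt{c_0}\le2^{-8}$, and take a union bound over the at most $2^{7n\ell}$ settings. As $\|\Pi\|\le7^\ell$, every setting then satisfies

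$$c_0^{n\ell}\le7^{\ell q}\min\{1,s_{\lceil q/2\rceil}(\Pi)\}^{q/2}.$$

Since $q\ge\gamma n/3$, this proves (6).

Now round the $E_i$ to polynomially many bits. By Weyl's inequality we retain $\|E_i\|\le3$, and (6) with a smaller $c_1$. Step 2 is unaffected.

**Step 4: the pruning instance.** Create one block of $M$ coordinates for each switch. Define a matrix $B$ with one row for each coordinate, as follows.

- Two *option* coordinates receive the two rows that this switch can contribute to $B_\sigma$.
- $N-1$ *costly* coordinates receive zero rows.
- $M-N-1$ *cheap* coordinates each receive a unit vector in a new column of their own.

Set

$$\tau=(c_1\Lambda)^{-2\ell},\qquad G=BB^{\mathrm T}+\tau I,\qquad H=G^{-1}.$$

The dimension satisfies $d\le7Mn\ell$, and $\|B\|^2\le C\Lambda^2$. The condition number is thus at most $1+Cc_1^{2\ell}\Lambda^{2\ell+2}$. Taking $c_1$ to be a small enough rational constant makes this at most $1+\kappa/2\le\kappa$.

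On a YES instance, prune the cheap coordinates and the options chosen in Step 2. This is an N:M mask. By (1) and (5),

$$\mathbb E\,\mathrm{OPT}\le C\Lambda^2d. \tag{7}$$

On a NO instance, call an eigenvalue *small* if it is at most $2\tau$. By interlacing, deleting one index from a principal submatrix loses at most one small eigenvalue, and adding indices loses none.

We claim that $G_{TT}$ has at least $q/4$ small eigenvalues for every $T\in\mathcal T$. Let $h$ count the blocks in which $T$ contains a costly coordinate. If $h\ge q/4$, these coordinates give a principal submatrix $\tau I$, and the claim follows.

Suppose $h<q/4$. In each other block, $T$ contains an option coordinate, because there are only $M-N-1$ cheap ones. Choose such options, and extend them arbitrarily to a setting $\sigma$. By (6), $B_\sigma B_\sigma^{\mathrm T}+\tau I$ has at least $q/2$ small eigenvalues. Deleting the $h$ exceptional indices gives a principal submatrix of $G_{TT}$, which proves the claim.

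Let $\varepsilon_0=\gamma/(168M)$ and suppose $\varepsilon\le\varepsilon_0/\ell$. Then $\varepsilon d\le q/8$. Every $T\in\mathcal T_\varepsilon$ therefore has $\lambda_j(S_T)\ge1/(2\tau)$ for $j=\lceil q/8\rceil$. As $d/j\le C\ell$, Lemma A.2 gives, with probability at least $0.98$,

$$\min_{T\in\mathcal T_\varepsilon}e_T(w)\ge e^{-C\ell}\Lambda^{2\ell}d. \tag{8}$$

**Step 5: the parameters.** By (7), (8), Lemma C.2 and $\Lambda\ge\frac12\kappa^{1/(2\ell+2)}$, the ratio

$$e^{-C\ell}\kappa^{1-2/(\ell+1)}$$

is hard. Take $\ell=\min\{\lfloor\varepsilon_0/\varepsilon\rfloor,\lceil\sqrt{\log\kappa}\rceil\}$, omitting the first term if $\varepsilon=0$. Then $\ell\le C\sqrt{\log\kappa}$ and

$$\frac2{\ell+1}\le\frac{2\varepsilon}{\varepsilon_0}+\frac2{\sqrt{\log\kappa}} .$$

This proves the theorem. □

### C.3. Proof of Theorem 3.2(2)

**Step 1: the instance.** Take a cubic graph and an integer $t$ as in Theorem C.1(2). Let $\ell$ be a large integer, let $\theta,L$ be as in Lemma C.3, and put $K=16^L$.

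Create a *target* coordinate $x_e$ for each edge and a *gate* coordinate $s_u$ for each vertex. For each incidence of a vertex $u$ and an edge $e$, create $L$ *pairs* of coordinates $(a_j,b_j)$. Let $J_u$ index the $3L$ pairs at $u$, and let $J_e$ index the $2L$ pairs at $e$.

Set $d=\lceil9nL/\min\{\rho,1-\rho\}\rceil$ and $k=\lfloor\rho d\rfloor$. Add $k-3nL-t$ costly coordinates, and fill the remaining positions with cheap coordinates. Both numbers are nonnegative. Define $H$ by

$$\begin{aligned}
\delta^{\mathrm T}H\delta={}&\sum_e\Big(\theta\delta_{x_e}-\sum_{j\in J_e}\delta_{b_j}\Big)^2
+\sum_u\Big(K\sum_{j\in J_u}\delta_{b_j}-\frac{\delta_{s_u}}K\Big)^2\\
&+\sum_j\Big(K\delta_{b_j}-\frac{\delta_{a_j}}K\Big)^2
+\sum_{i\text{ costly}}K^2\delta_i^2+K^{-6}\|\delta\|^2 .
\end{aligned} \tag{9}$$

Its condition number is at most $CLK^8\le e^{C\ell}$. Recall that pruning coordinate $i$ forces $\delta_i=w_i$, while a kept coordinate is unrestricted.

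**Step 2: YES instances.** Assign each edge $e$ to an endpoint in a cover of size $t$. Among the $L$ pairs of that incidence, choose a subset whose weights $w_{b_j}$ have sum closest to $\theta w_{x_e}$. Then proceed as follows.

- In each chosen pair, prune $b_j$ and set $\delta_{a_j}=K^2w_{b_j}$.
- In every other pair, prune $a_j$ and set $\delta_{b_j}=0$.
- For $u$ in the cover, keep $s_u$ and set $\delta_{s_u}=K^2\sum_{j\in J_u}\delta_{b_j}$.
- Keep the costly coordinates with $\delta_i=0$. Prune all targets, cheap coordinates and remaining gates.

This keeps exactly $k$ coordinates. By Lemma C.3, each edge term has expectation at most $4\phi\theta^3$. All other terms sum to at most $CLK^{-2}\|w\|^2$. Since $d\le CnL$ and $L\ge\ell$,

$$\mathbb E\,\mathrm{OPT}\le C\theta^3n. \tag{10}$$

**Step 3: typical weights.** Call the following objects *exceptional*:

- a pair with $|Kw_{b_j}-w_{a_j}/K|\le1$;
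- a costly coordinate with $K|w_i|\le1$;
- a vertex $u$ with $|w_{s_u}|>K$, or with $|w_{a_j}|>K$ for some $j\in J_u$;
- a vertex $u$ with $|\sum_{j\in I}w_{b_j}|\le(6L+2)/K$ for some nonempty $I\subseteq J_u$.

The density and variance bounds show that the expected number of exceptional objects is at most $CnL8^L/K=CnL2^{-L}$. Put $\eta=\gamma/20$. For large $\ell$ and a small constant $c_2>0$, Markov's inequality shows that, with probability at least $0.9$:

- at most $\eta n$ objects are exceptional;
- at most $\gamma n/4$ targets have $|w_{x_e}|<c_2$.

Fix such weights.

**Step 4: NO instances.** Suppose $\varepsilon d\le\gamma n/4$. Take any $T\in\mathcal T_\varepsilon$ and any $\delta$ with $\delta_T=w_T$. We prove that (9) is at least $c\theta^2n$. We may assume that it is at most $\eta n$, so at most $\eta n$ of its terms exceed 1.

A fully pruned pair or a pruned costly coordinate either is exceptional or has a term exceeding 1. There are thus at most $2\eta n$ of them. Comparing with the budget $k+\varepsilon d$ gives

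$$\#\{\text{fully kept pairs}\}+\#\{\text{kept gates}\}+\#\{\text{kept targets}\}\le t+\gamma n/4+2\eta n .$$

Call a vertex *closed* if it is not exceptional, its gate is pruned, none of its pairs is fully kept, and its vertex term and pair terms are all at most 1. Then

$$\#\{\text{vertices not closed}\}+\#\{\text{kept targets}\}\le t+\gamma n/4+4\eta n\le t+\gamma n/2. \tag{11}$$

Let $u$ be closed, and let $I\subseteq J_u$ index its pruned coordinates $b_j$. For $j\in J_u\setminus I$, the coordinate $a_j$ is pruned, so the pair term gives $|\delta_{b_j}|\le2/K$. The vertex term gives $|\sum_{j\in J_u}\delta_{b_j}|\le2/K$. Hence

$$\Big|\sum_{j\in I}w_{b_j}\Big|\le\frac{6L+2}K .$$

As $u$ is not exceptional, $I$ is empty. Thus $|\delta_{b_j}|\le2/K$ for all $j\in J_u$.

At least $\gamma n/2$ edges have two closed endpoints and a pruned target. Otherwise, take all vertices that are not closed and one endpoint of every uncovered edge. By (11), this would be a cover of size at most $t+\gamma n$.

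At least $\gamma n/4$ of these edges have $|w_{x_e}|\ge c_2$. For large $\ell$, each contributes at least

$$(c_2\theta-4L/K)^2\ge c_2^2\theta^2/4$$

to (9). This proves the bound $c\theta^2n$.

**Step 5: the parameters.** By (10) and Lemma C.2, the ratio $c2^\ell$ is hard whenever $\ell$ is large, $\varepsilon\le c/\ell$ and $\kappa\ge e^{C\ell}$. Take $\ell=\lfloor c'\min\{1/\varepsilon,\log\kappa\}\rfloor$ for a small constant $c'$. Choosing $\varepsilon_0$ small and $\kappa_0$ large makes $\ell$ large enough, and also gives $c2^\ell\ge2^{\ell/2}$. □

### C.4. Proof of Theorem 3.3

Start again from Theorem C.1(2). Use $D=\lceil n/\min\{\rho,1-\rho\}\rceil$ groups. One group represents each vertex, $\lfloor\rho D\rfloor-t$ groups are costly, and the rest are cheap. In the group of a vertex $u$, assign a distinct coordinate $(u,e)$ to each incident edge $e$.

For each edge $e=uv$, introduce the linear form $\delta_{(u,e)}+\delta_{(v,e)}$. For each costly group, introduce the form given by its first coordinate. These forms have disjoint supports. Let $\kappa'=\lfloor(\kappa-1)/2\rfloor$ and define

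$$\delta^{\mathrm T}H\delta=\|\delta\|^2+\kappa'\sum_{\text{forms }f}f(\delta)^2 .$$

The condition number is at most $1+2\kappa'\le\kappa$.

On a YES instance, keep the costly groups and a cover. Every form can be made zero with $\|\delta\|^2\le2\|w\|^2$, so $\mathbb E\,\mathrm{OPT}\le2d$.

On a NO instance, a mask that drops $h$ costly groups keeps at most $t+h$ vertices. It leaves at least $\gamma n-h$ edges uncovered. Hence at least $\gamma n$ forms are supported on pruned coordinates. For small $\varepsilon_0$, at least $\gamma n/2$ such forms remain after restoring $\varepsilon d$ coordinates.

Their supports are disjoint, so $\lambda_{\lceil\gamma n/2\rceil}(S_T)\ge\kappa'$ for every $T\in\mathcal T_\varepsilon$. Since $d\le Cn$, Lemma A.2 gives error at least $c\kappa d$ with probability at least $0.98$. Lemma C.2 completes the proof. □
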